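\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bth}{{\boldsymbol\theta}}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\bze}{{\boldsymbol\zeta}}
\newcommand{\bD}{{\boldsymbol\Delta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
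\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hg}{\widehat g}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{A sharp noise threshold for empirical Bayes\\ in undersampled linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Gaussian sequence model, the nonparametric maximum likelihood estimator
(NPMLE) of a prior is consistent however small the noise may be. We show that
this is false in a linear model with fewer observations than coefficients, and
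we locate the noise level at which it becomes false. For i.i.d.\ Gaussian
designs with $n/p\to\delta\in(0,1)$ and known noise standard deviation
$\sigma=O(1)$, the NPMLE over priors on a bounded interval is consistent for
every prior if and only if $p\sigma\to\infty$. The prior itself remains
estimable at all smaller noise levels. The same scale $1/p$ governs a broad
class of deterministic designs. For Gaussian designs with $\sigma\leq p^{-a}$
and $a>1$, we also determine what goes wrong. If the atoms of the true prior
have mass greater than $1-\delta$, then the NPMLE is consistent. If the
absolutely continuous part has mass greater than $\delta$, then the NPMLE
invents point masses of total weight at least $1-\delta$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Empirical Bayes (EB) methods, which go back to Robbins \cite{Rob56}, replace an
unknown prior by an estimate computed from the data. A standard choice of
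estimate is the nonparametric maximum likelihood estimator (NPMLE) of Kiefer
and Wolfowitz \cite{KW56}. In the Gaussian sequence model
$y_i=\theta_i+\sigma\xi_i$, more accurate data do this estimator no harm: as
$\sigma\to0$, it tends to the empirical distribution of the $\theta_i$.

We consider the random effects linear model
\begin{equation}\label{eq:model}
\y=\X\bth^*+\sigma\bxi,\qquad \theta^*_1,\ldots,\theta^*_p\overset{iid}{\sim}g_*,
\qquad \bxi\sim\cN(0,\Id_n).
\end{equation}
The noise level $\sigma>0$ is known and may depend on $(n,p)$. The prior $g_*$
belongs to the class $\cP(M)$ of distributions on a fixed interval $[-M,M]$.
An NPMLE is any
\[
\hg\in\argmin_{g\in\cP(M)}\bar F_n(g),\qquad
\bar F_n(g)=-\frac1p\log P_g(\y),\qquad
P_g(\y)=\int\frac{e^{-\|\y-\X\bth\|^2/2\sigma^2}}{(2\pi\sigma^2)^{n/2}}\,\dd g^{\otimes p}(\bth).
\]
Fan, Guan, Shen and Wu \cite{FGSW} proved that $\hg$ is consistent for a large
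class of designs, including undersampled designs with $n<p$, provided that
$\sigma$ has the same order as $\|\X\|_\op$. They left open whether any lower
bound on $\sigma$ is needed.

When $n<p$, the equation $\X\bth=\y$ has many solutions, and the likelihood can
be raised by tailoring the prior to one of them. This leads to the question of
this paper: \emph{can the NPMLE report structure, such as point masses, that is
present only in a wrong solution, and how accurate must the data be for this to
happen?} Our answer has three parts.
\begin{enumerate}
\item For the designs of \cite{FGSW}, their lower bound
$\sigma\gtrsim\|\X\|_\op$ can be weakened to $\sigma\gg\|\X\|_\op/p$
(Theorem \ref{thm:consistency}).
\item It cannot be weakened further. Every well-conditioned design with rank of
order $p$ and leverage scores bounded away from 1 makes the NPMLE inconsistent,
at a fixed prior with bounded density, once $\sigma$ is a small multiple of
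$\|\X\|_\op/p$ (Theorem \ref{thm:general}). For i.i.d.\ Gaussian designs with
$n/p\to\delta\in(0,1)$, this happens for \emph{every} multiple, so the NPMLE is
consistent for all priors exactly when $p\sigma\to\infty$
(Theorem \ref{thm:sharp}).
\item For Gaussian designs and $\sigma\leq p^{-a}$ with $a>1$, the NPMLE is
inconsistent at every prior whose absolutely continuous part has mass greater
than $\delta$. In the limit it puts mass at least $1-\delta$ on atoms. It stays
consistent if $g_*$ already has atoms of mass greater than $1-\delta$
(Theorem \ref{thm:atoms}).
\end{enumerate}

Section \ref{sec:mechanism} describes the mechanism of overfitting, Section
\ref{sec:theory} states the results, and Section \ref{sec:discussion} lists what
remains open. The main proofs are in the appendices.

\subsection{Related work}

{\bf Empirical Bayes in sequence models.} In the sequence model the NPMLE is
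known to resist overfitting: it attains near-optimal risk \cite{JZ09} and
selects few atoms without any penalty \cite{PW20,HSW26}. The classical failure
of maximum likelihood for Gaussian mixtures \cite{KW56} arises because the
likelihood is unbounded when variances are unknown. In our setting the model is
well specified, the variance is known, and the likelihood is a continuous
function on a compact set.

\medskip\noindent
{\bf Empirical Bayes in the linear model.} Consistency of the NPMLE was proved
by Mukherjee, Sen and Sen \cite{MSS} for well-conditioned designs with
$n\geq p$, and extended to $n<p$ in \cite{FGSW}, which is the closest work to
ours. Both take $\sigma\asymp\|\X\|_\op$. Parametric priors are studied in
\cite{FKLLS,LD26}, and a composite likelihood for designs of full column rank
in \cite{HZ26}. Fan, Shen, Wang and Wu \cite{FSWW} give a method of moments
that is consistent when $n\geq p^{1-o(1)}$ and that needs no lower bound on
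$\sigma$. To our knowledge, no earlier work treats the NPMLE in
\eqref{eq:model} with $n<p$ and vanishing noise, or shows that it can fail in
this model when the prior is estimable.

\medskip\noindent
{\bf Universal compressed sensing.} Wu and Verd\'u \cite{WV10,WV12} showed that
the sampling rate needed to recover $\bth^*$ under a known discrete-continuous
prior is the weight of the continuous part. Decoders that do not know the prior,
and that minimize the empirical entropy of a quantized solution, are studied in
\cite{ZBD15,JP17}. At low noise the NPMLE behaves like such a decoder, with a
quantization level dictated by $\sigma$. The proof of Theorem
\ref{thm:atoms}(a) follows the counting argument of that literature. Our other
results concern the case where $\bth^*$ need not be recoverable.

\medskip\noindent
{\bf Techniques.} We use bracketing of likelihoods as in \cite{WS95}, and
Shtarkov's sum of maximized likelihoods \cite{Sht87}. Combining the Fourier
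transform with the Brascamp--Lieb inequality is an idea of Ball \cite{Bal89};
see also \cite{RV15}. Small sets carrying measures with small Fourier transform
go back to Salem \cite{Sal51}. Boosting a second moment bound by concentration
of measure is due to Frieze \cite{Fri90}.

\subsection{Notational conventions}

Limits are taken as $n,p\to\infty$, and ``w.h.p.'' means with probability
tending to 1. The Wasserstein-1 distance $W_1$ metrizes weak convergence on the
compact space $\cP(M)$. We write $\|\cdot\|$ for the Euclidean norm, $\x_j$ for
the columns of $\X$, and $s_{\min}(\X)$ for its smallest nonzero singular value.
The \emph{leverage score} $\ell_j$ is the $j$-th diagonal entry of the
orthogonal projection onto the row space of $\X$. We write $P_{g,\sigma}$ for
$P_g$ when the noise level matters, and set
\[
Z(g)=(2\pi\sigma^2)^{n/2}P_g(\y)=\int e^{-\|\y-\X\bth\|^2/2\sigma^2}\,\dd g^{\otimes p}(\bth).
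\]
The projection of $\y$ onto the column space of $\X$ is a sufficient statistic.
In all arguments we pass to it, so that $n=\rank(\X)\leq p$.

The NPMLE is \emph{consistent at $g_*$} if $W_1(\hg,g_*)\to0$ in probability,
uniformly over the choice of minimizer. It \emph{breaks down at $g_*$} if there
is a constant $c>0$ such that w.h.p.
\[
\min_{g:\,W_1(g,g_*)\leq c}\bar F_n(g)\;\geq\;\min_{g\in\cP(M)}\bar F_n(g)+c.
\]
Breakdown rules out consistency of both exact and approximate minimizers of
$\bar F_n$.

\section{Overfitting by low-entropy solutions}\label{sec:mechanism}

A vector $\bth$ that fits the data and has many tied coordinates receives large
probability under its own empirical distribution. Linear programming always
supplies such a vector.

\begin{lemma}\label{lem:vertex}
For any design, if $\|\bxi\|^2\leq2n$, then $Z(\hg)\geq e^{-3p}p^{-n}$.
\end{lemma}
\begin{proof}
Let $\bth$ be a vertex of the polytope $\{\bth\in[-M,M]^p:\X\bth=\X\bth^*\}$.
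Its coordinates equal $\pm M$ outside a set $S$ of size $n$. The prior
$g=\frac13(\delta_M+\delta_{-M}+\frac1n\sum_{j\in S}\delta_{\theta_j})$ satisfies
$Z(g)\geq g^{\otimes p}(\{\bth\})e^{-\|\bxi\|^2/2}\geq3^{-p}n^{-n}e^{-n}$.
\end{proof}

We will also use a first-order condition. Differentiating $\log P_g(\y)$ at
$t=0$ along $\dd g=(1+t(\mathbf 1_I-\hg(I)))\,\dd\hg$ gives
\begin{equation}\label{eq:selfconsistent}
\hg(I)=\frac1p\sum_{j=1}^pP_{\hg}(\theta_j\in I\mid\y)
\qquad\text{for every Borel set }I.
\end{equation}

The rest of this section is informal motivation. Take $n\asymp p$ and
$\|\X\|_\op\asymp1$. The vertex prior has likelihood at least
$(p\sigma)^{-n}e^{-O(p)}$, while a smooth prior has likelihood at most
$e^{O(p)}$. So the vertex wins when $p\sigma$ is small. In the other direction,
the likelihood sees a prior only at resolution $\sigma$, and the number of
empirical distributions of $p$ points in $O(1/\sigma)$ bins is $e^{o(p)}$ when
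$p\sigma\to\infty$. Overfitting then gains too little to matter.

When $p\sigma$ is a large constant, neither argument applies, and a different
solution is needed. Let $V$ be the set of $\bth\in[-1,1]^p$ that fit the data.
Leave $k=wp$ coordinates free and require the others to lie in a fine lattice
$s\Z$. We expect $V$ to contain about $\binom pk\sigma^{-k}s^{-(p-k)}\vol(V)$
such points, counted at resolution $\sigma$. Choose $s$ so that this number is
about 1. A prior tailored to such a point gives it probability about
$p^{-k}(s/2)^{p-k}$, while the uniform prior gives all of $V$ probability
$2^{-p}\vol(V)$. Up to a factor $e^{O(k)}$, the ratio is
\[
\binom pk(p\sigma)^{-k}\geq(wp\sigma)^{-k},
\]
which is exponentially large for small $w$. Since $w$ is small, a proof cannot
afford an error of $e^{O(p)}$ in the count, although $\vol(V)$ has no closed
form. This is the main difficulty, and Appendix \ref{app:sharp} deals with it.

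\section{Theoretical guarantees}\label{sec:theory}

\subsection{Consistency above the threshold}

We require that distinct priors can be distinguished at a constant noise level.

\begin{assumption}\label{as:sep}
For all constants $A,\eps>0$ there is $c>0$ such that, for all large $n,p$ and
all $g,g'\in\cP(M)$ with $W_1(g,g')\geq\eps$,
\[
\int\min(P_{g,\sigma_1},P_{g',\sigma_1})\,\dd\y\leq e^{-cp},\qquad\sigma_1=A\|\X\|_\op.
\]
\end{assumption}

\begin{theorem}\label{thm:consistency}
Suppose that Assumption \ref{as:sep} holds, $\sigma=O(\|\X\|_\op)$, and
$p\sigma/\|\X\|_\op\to\infty$. For every $\eps>0$ there is $c>0$ such that, for
all large $n,p$ and all $g_*\in\cP(M)$,
\[
\Prob\Big[\min_{g:\,W_1(g,g_*)\geq\eps}\bar F_n(g)\leq\bar F_n(g_*)+c\Big]\leq e^{-cp}.
\]
In particular, the NPMLE is consistent at every $g_*\in\cP(M)$.
\end{theorem}

The proof is in Appendix \ref{app:consistency}. Assumption \ref{as:sep} holds
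for all designs considered in \cite{FGSW}. With the normalization
$\|\X\|_\op=1$, their Assumption 3.1 asks for constants $c,C,\gamma>0$ such that
$\|\X\|_{\mathrm F}^2\geq cp$ and $\|\X\mathbf1\|^2\geq cp$. It also asks for a
set $S$ of at least $cp$ indices and vectors $\{\z_j\}_{j\in S}$ such that,
uniformly over $j\in S$ and over $\ba\in[-1,1]^S$,
\[
c\leq\|\z_j\|\leq C,\quad|\z_j^\top\X\mathbf1|\leq C,\quad\z_j^\top\x_j\to1,\quad
\sum_{i\neq j}|\z_j^\top\x_i|^{2+\gamma}\to0,\quad\Big\|\sum_{i\in S}a_i\z_i\Big\|^2\leq Cp.
\]
For these designs, \cite[Lemma A.1]{FGSW} bounds the integral in Assumption
\ref{as:sep} by $2\exp(-c'p(d(g,g')-o(1))_+^2)$, uniformly in $g,g'$, where $d$
is the $W_1$ distance after convolution with a fixed Gaussian. By compactness,
$d$ is bounded below on $\{W_1\geq\eps\}$, so Assumption \ref{as:sep} follows.
By \cite[Proposition 3.4]{FGSW}, these conditions hold w.h.p.\ if $n/p$ is
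bounded below and $\sqrt n\X$ has i.i.d.\ centered $O(1)$-subgaussian rows whose
covariance has eigenvalues bounded above and below.

\subsection{Breakdown at the threshold}

\begin{theorem}\label{thm:general}
For every $\beta\in(0,1)$ there are $\lambda_0>0$ and a prior $g_*\in\cP(M)$
with bounded density such that the NPMLE breaks down at $g_*$ for every sequence
of designs and noise levels satisfying
\[
\rank(\X)\geq\beta p,\qquad\max_j\ell_j\leq1-\beta,\qquad\sigma\leq\lambda_0\,s_{\min}(\X)/p.
\]
\end{theorem}

For Gaussian designs we close the gap between the last two theorems.

\begin{assumption}\label{as:gauss}
The entries of $\X$ are i.i.d.\ $\cN(0,1/n)$ and independent of $(\bth^*,\bxi)$.
Furthermore $n/p\to\delta\in(0,1)$ and $\sigma=O(1)$.
\end{assumption}

\begin{theorem}\label{thm:sharp}
Under Assumption \ref{as:gauss}, the NPMLE is consistent at every
$g_*\in\cP(M)$ if and only if $p\sigma\to\infty$. Moreover, for each
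$\Lambda<\infty$ there is a prior $g_*\in\cP(M)$ with bounded density at which
the NPMLE breaks down whenever $\sigma\leq\Lambda/p$.
\end{theorem}

These results are proved in Appendices \ref{app:general} and \ref{app:sharp}.
Two comments may help to interpret them.
\begin{enumerate}
\item The failure belongs to the estimator and not to the problem. By Theorem
\ref{thm:consistency}, adding independent Gaussian noise to $\y$ restores
consistency. Theorem \ref{thm:sharp} says exactly how much noise must be added.

\item Undersampling is essential. Suppose that $\X$ has full column rank, with
$s_{\min}(\X)\asymp\|\X\|_\op=1$, and that $\sigma=O(1/p)$. The empirical
distribution of $\bth^*$ shows that $Z(\hg)\geq e^{-p}p^{-p}$ w.h.p., while
vectors with $\|\bth-\bth^*\|\geq1$ contribute at most $e^{-cp^2}$ to $Z(\hg)$.
So $\hg$ is consistent by \eqref{eq:selfconsistent}.
\end{enumerate}

\subsection{Spurious atoms below the threshold}

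The priors in the preceding theorems are constructed for the purpose. When
$\sigma$ is polynomially smaller than $1/p$, inconsistency holds for all priors
with a density, and it takes a specific form.

\begin{theorem}\label{thm:atoms}
Suppose that Assumption \ref{as:gauss} holds, and fix $g_*\in\cP(M)$.
\begin{enumerate}
\item[(a)] If the atoms of $g_*$ have total mass greater than $1-\delta$, then
the NPMLE is consistent at $g_*$. If also $\sigma=O(1/p)$, then
$p^{-1}\|\E_{\hg}[\bth\mid\y]-\bth^*\|^2\to0$ in probability.
\item[(b)] Suppose that the absolutely continuous part of $g_*$ has mass greater
than $\delta$, and that $\sigma\leq p^{-a}$ for some $a>1$. For every $\eps>0$
there is $J<\infty$ such that, w.h.p., every NPMLE $\hg$ gives mass at least
$1-\delta-\eps$ to a union of $J$ intervals of length $o(1)$. Consequently
$W_1(\hg,g_*)\geq c$ w.h.p., for a constant $c>0$.
\end{enumerate}
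\end{theorem}

The proof is in Appendix \ref{app:atoms}. As an example, let $g_*$ be uniform,
$n=p/10$ and $\sigma=p^{-1.01}$. The NPMLE then asserts that about 90\% or more
of the coefficients sit at a bounded number of values.

For a mixture of a discrete distribution and a density of weight $\rho$, the
theorem gives consistency when $\rho<\delta$ and inconsistency when
$\rho>\delta$. This is the recovery threshold of \cite{WV10,WV12}. At these
noise levels, then, the NPMLE learns such a prior only by recovering the
coefficients themselves, whereas for $p\sigma\to\infty$ it learns the prior at
every $\delta>0$.

\section{Discussion}\label{sec:discussion}

In undersampled linear models, maximum marginal likelihood relies on the noise
to regularize it. The amount needed is small, so our results support the use of
the NPMLE at signal-to-noise ratios far higher than those covered previously.
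They warn against its use in essentially noiseless problems. Two questions
remain open.
\begin{enumerate}
\item (The critical window) When $p\sigma$ is bounded and $\sigma=p^{-1-o(1)}$,
we prove breakdown only for specially constructed priors. We do not know the
limit of $\hg$ for a given smooth prior when $p\sigma$ tends to a constant. We
also do not treat the boundary case $\rho=\delta$ above.
\item (Optimization) Our negative results concern global optimizers and
near-optimizers. The priors that overfit have structure at polynomially small
scales, and the gradient flow of \cite{FGSW} may never reach them from a smooth
initialization. It would be interesting to know whether that flow can be
consistent when the NPMLE is not.
\end{enumerate}

\appendix

\section{Proof of consistency}\label{app:consistency}

By rescaling $(\bth^*,\y,\sigma)$, we take $M=2$ in all appendices. We use two
elementary bounds. First, the number of nonnegative integer vectors of length
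$a$ with sum at most $b$ is
\begin{equation}\label{eq:count}
\binom{a+\lfloor b\rfloor}{a}\leq\Big(1+\frac ba\Big)^a\Big(1+\frac ab\Big)^b\leq e^{2\sqrt{ab}},
\end{equation}
because $\log(1+x)\leq\sqrt x$. Second, in any dimension $m$,
\begin{equation}\label{eq:ball}
\vol\{\x\in\R^m:\|\x\|\leq\sqrt p\}\leq(2\pi ep/m)^{m/2}\leq e^{\pi p}.
\end{equation}

\subsection{Bracketing the likelihood}

Given an integer $N$, divide $[-2,2]$ into equal cells $I_1,\ldots,I_N$, and let
$[\bth]$ be $\bth$ with each coordinate rounded to the midpoint of its cell.
Given also $\kappa\in(0,1]$ and $g\in\cP(2)$, set
$m_i=\lfloor Ng(I_i)/\kappa\rfloor$. Let $g^\sharp$ be the distribution on the
midpoints with weights proportional to $m_i+1$.

\begin{lemma}\label{lem:bracket}
Suppose that $4/N\leq\kappa\sigma/\|\X\|_\op$, and let
$\sigma'=\sigma\sqrt{1+\kappa}$. For all $g\in\cP(2)$ and $\y\in\R^n$,
\[
P_{g,\sigma}(\y)\leq e^{2\kappa p}P_{g^\sharp,\sigma'}(\y),\qquad W_1(g,g^\sharp)\leq2/N+4\kappa.
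\]
\end{lemma}
\begin{proof}
Since $\sum_i(m_i+1)\leq N/\kappa+N$, we have
$g(I_i)\leq(1+\kappa)g^\sharp(I_i)$ for every $i$. So the rounding of $g$ is
within total variation distance $\kappa$ of $g^\sharp$, which gives the second
claim. Next, $\|\X(\bth-[\bth])\|^2\leq\kappa^2\sigma^2p$, and hence
\[
\frac{\|\y-\X[\bth]\|^2}{2\sigma'^2}
\leq\frac{(1+\kappa)\|\y-\X\bth\|^2+(1+\kappa^{-1})\kappa^2\sigma^2p}{2(1+\kappa)\sigma^2}
=\frac{\|\y-\X\bth\|^2}{2\sigma^2}+\frac{\kappa p}2.
\]
Integrating gives
$P_{g,\sigma}\leq(1+\kappa)^{p+n/2}e^{\kappa p/2}P_{g^\sharp,\sigma'}$, and we
recall that $n\leq p$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
Take $\kappa=(p\sigma/\|\X\|_\op)^{-1/2}$ and $N=\lceil4\kappa p\rceil$. Then
Lemma \ref{lem:bracket} applies, $\kappa\to0$, and $\kappa p\to\infty$. By
\eqref{eq:count}, $g^\sharp$ takes at most $e^{2N/\sqrt\kappa}=e^{o(p)}$ values.

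If $W_1(g,g_*)\geq\eps$, then $W_1(g^\sharp,g_*)\geq\eps/2$ for large $p$.
Adding noise can only increase the overlap of two distributions, so Assumption
\ref{as:sep} gives $\int\min(P_{g^\sharp,\sigma'},P_{g_*,\sigma'})\leq e^{-c_1p}$
for a constant $c_1>0$. If also $\bar F_n(g)\leq\bar F_n(g_*)+c_1/2$, then
$P_{g_*,\sigma}(\y)\leq e^{(c_1/2+2\kappa)p}P_{g^\sharp,\sigma'}(\y)$. Since
$P_{g_*,\sigma}\leq e^{\kappa p}P_{g_*,\sigma'}$ everywhere, for each fixed
$g^\sharp$ this last event has probability at most
\[
e^{(c_1/2+2\kappa)p}\int\min(P_{g^\sharp,\sigma'},P_{g_*,\sigma'})\,\dd\y\leq e^{-c_1p/2+o(p)}.
\]
A union bound over $g^\sharp$ proves the theorem with $c=c_1/3$.
\end{proof}

\section{Proof of breakdown for deterministic designs}\label{app:general}

We construct a prior whose support has small Lebesgue measure, but whose
likelihood is not much larger than that of $U=\Unif[-1,1]$. Priors close to it
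have little room to overfit, while priors spread over $[-1,1]$ have much more.

\subsection{A prior with small support}

We use Ball's form of the Brascamp--Lieb inequality \cite{Bal89}: if unit
vectors $\bu_j\in\R^n$ and weights $c_j>0$ satisfy
$\sum_jc_j\bu_j\bu_j^\top=\Id$, then
$\int\prod_jf_j(\bu_j^\top\z)^{c_j}\,\dd\z\leq\prod_j(\int f_j)^{c_j}$ for all
nonnegative integrable $f_j$ on $\R$.

Let $\bO\in\R^{n\times p}$ have orthonormal rows spanning the row space of $\X$.
Its columns satisfy $\sum_j\mathbf o_j\mathbf o_j^\top=\Id$ and
$\|\mathbf o_j\|^2=\ell_j$. Taking $c_j=\ell_j$ and
$f_j(t)=|\phi_j(\sqrt{\ell_j}\,t)|^{2/\ell_j}$ gives, for continuous $\phi_j$,
\begin{equation}\label{eq:BL}
\int\prod_{j=1}^p|\phi_j(\mathbf o_j^\top\z)|^2\,\dd\z
\leq\prod_{j=1}^p\ell_j^{-\ell_j/2}\|\phi_j\|_{2/\ell_j}^2
\leq2^p\prod_{j=1}^p\|\phi_j\|_{2/\ell_j}^2,
\end{equation}
where factors with $\ell_j=0$ are bounded by the supremum norm.

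Call a finite union of closed intervals with rational endpoints a
\emph{simple set}.

\begin{lemma}\label{lem:invisible}
Fix $\beta,\eps\in(0,1)$, a rational $b\in(0,1)$ and an integer $L\geq2$. Let
$h=\Unif[-b,b]$. There is a simple set $E\subset[-b,b]$ of measure $2b/L$ such
that, for $g_*=\Unif(E)$, every $\sigma>0$, and every design with
$\max_j\ell_j\leq1-\beta$,
\[
\Prob\big[P_{g_*}(\y)>2e^{\eps p}P_h(\y)\big]\leq2e^{-p}.
\]
\end{lemma}
\begin{proof}
Divide $[-b,b]$ into $J$ equal intervals and each of these into $L$ equal parts.
Form $E$ by choosing one part of each interval, uniformly and independently. The
Fourier transform $\cF g_*(t)$ is an average of $J$ independent variables
bounded by 1, and its mean is $\cF h(t)$. Both transforms are 1-Lipschitz and
are bounded by $JL/(b|t|)$. Let $\chi=g_*-h$ be the difference of the densities.
Hoeffding's inequality and a union bound over a net of $O(J)$ points show that
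$\|\cF\chi\|_\infty\to0$ in probability as $J\to\infty$. Also
$\|\cF\chi\|_2^2\leq\pi L/b$ for every $J$. By interpolation, for any
$\iota\in(0,1)$ we may fix $E$ so that $\|\cF\chi\|_q\leq\iota$ for all
$q\in[2/(1-\beta),\infty]$. For some $C_b\geq1$, we have $\|\cF h\|_q\leq C_b$
for all $q\in[2,\infty]$.

Expand $g_*^{\otimes p}=\sum_S\mu_S$, where $\mu_S$ has the factor $\chi$ in the
coordinates of $S$ and $h$ in the others. Since $|\chi|\leq Lh$, we have
\[
\sum_{|S|\leq\alpha p}|\mu_S|\leq(eL/\alpha)^{\alpha p}\,h^{\otimes p}\leq e^{\eps p}h^{\otimes p}
\]
for a small $\alpha>0$ depending only on $(\eps,L)$.

Now let $|S|>\alpha p$. By Plancherel's theorem and \eqref{eq:BL}, the image of
$\mu_S$ under $\bO$ has a density with $L^2$ norm at most
$(\sqrt2C_b)^p\iota^{\alpha p}$. This image is supported in the ball of radius
$\sqrt p$. By Cauchy--Schwarz and \eqref{eq:ball}, the $L^1$ norms of all these
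images sum to at most $(2\sqrt2C_be^{\pi/2})^p\iota^{\alpha p}$. We choose
$\iota$ so that this is at most $e^{-p}$.

Since $\X\bth$ is a function of $\bO\bth$, it follows that
$P_{g_*}\leq e^{\eps p}P_h+R$, with $R\geq0$ and $\int R\leq e^{-p}$. On the
event in the lemma we have $P_{g_*}\leq2R$, so its probability is at most
$2e^{-p}$.
\end{proof}

\begin{lemma}\label{lem:local}
Fix $\beta,\eps,\lambda\in(0,1)$. There are $c>0$ and a simple set
$E\subset(-1,1)$ such that the following holds for $g_*=\Unif(E)$ and all large
$p$. If $\max_j\ell_j\leq1-\beta$ and $\sigma\geq\lambda\|\X\|_\op/p$, then with
probability at least $1-2/p$,
\[
\max_{g:\,W_1(g,g_*)\leq c}P_g(\y)\leq e^{\eps p}P_U(\y).
\]
\end{lemma}
\begin{proof}
Let $\kappa=\eps/10$ and $N=\lceil4p/(\kappa\lambda)\rceil$, so that Lemma
\ref{lem:bracket} applies. Fix $L$ such that $4N/\sqrt{\kappa L}\leq\kappa p$
for all $p$, and a rational $b\in(e^{-\kappa},1)$. Take $E$ from Lemma
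\ref{lem:invisible}, with $\kappa$ in place of $\eps$. Choose $t>0$ so that the
$t$-neighborhood $E'$ of $E$ has measure at most $3/L$, and set $c=t/L$.

For large $p$, at most $N/L$ cells meet $E'$, and the integers $m_i$ of these
cells sum to at most $N/\kappa$. If $W_1(g,g_*)\leq c$, then $g$ has mass at most
$1/L$ outside $E'$, so the remaining $m_i$ sum to at most $N/(\kappa L)$. By
\eqref{eq:count}, such priors $g$ give at most
$e^{4N/\sqrt{\kappa L}}\leq e^{\kappa p}$ values of $g^\sharp$. Each ratio
$P_{g^\sharp,\sigma'}(\y)/P_{g_*}(\y)$ has mean 1. We apply Markov's inequality
to their sum, and then Lemma \ref{lem:invisible} and the bound
$P_h\leq b^{-p}P_U$. With probability at least $1-1/p-2e^{-p}$, this gives
\[
\max_{g:\,W_1(g,g_*)\leq c}P_g(\y)\leq pe^{3\kappa p}P_{g_*}(\y)\leq2pe^{5\kappa p}P_U(\y).\qedhere
\]
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
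Let $\lambda_0=e^{-13/\beta}$. Let $(g_*,c)$ be given by Lemma \ref{lem:local}
for any $\eps\in(0,1)$ and any $\lambda\leq\lambda_0$. Consider the auxiliary
observation $\y_1=\bO\bth^*+\sigma_1\bxi$ with $\sigma_1=2\lambda_0/p$, and
write $P^{\bO}_g(\y_1)$ for its likelihood. For $\bv=\bth-\bth^*$ we have
$\|\X\bv\|/\sigma\geq2\|\bO\bv\|/\sigma_1$, so
\[
\Big\|\bxi-\frac{\X\bv}\sigma\Big\|^2\geq\frac{2\|\bO\bv\|^2}{\sigma_1^2}-\|\bxi\|^2
\geq\Big\|\bxi-\frac{\bO\bv}{\sigma_1}\Big\|^2-3\|\bxi\|^2.
\]
Since $\|\bxi\|^2\leq2n$ w.h.p., we get
$Z(g)\leq e^{3n}(2\pi\sigma_1^2)^{n/2}P^{\bO}_g(\y_1)$ for all $g$. Every
section of $[-1,1]^p$ has volume at most $e^{\pi p}$ by \eqref{eq:ball}, so
$P_U^{\bO}\leq e^{\pi p}$. Lemma \ref{lem:local} for the design $\bO$ now gives,
w.h.p.,
\[
\max_{g:\,W_1(g,g_*)\leq c}Z(g)\leq e^{3n}(8\pi)^{n/2}(\lambda_0/p)^ne^{(1+\pi)p}
\leq e^{9p}(\lambda_0/p)^n\leq e^{-4p}p^{-n}.
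\]
By Lemma \ref{lem:vertex}, the right side is at most $e^{-p}Z(\hg)$.
\end{proof}

\section{Proof of the sharp threshold}\label{app:sharp}

Assumption \ref{as:gauss} is in force from now on. The main step is the
following proposition. It is essential that $w$ does not depend on $E$.

\begin{proposition}\label{prop:overfit}
Let $0<\lambda_1\leq\Lambda<\infty$ and
$w=\min\{\delta/4,\,1/(24e^4\Lambda)\}$. Let $g_*=\Unif(E)$ for a simple set
$E\subset(-1,1)$. If $\lambda_1/p\leq\sigma\leq\Lambda/p$, then w.h.p.\
$P_{\hg}(\y)\geq e^{wp/2}P_U(\y)$.
\end{proposition}

In its proof, constants $C,c$ may depend on $(\delta,\lambda_1,\Lambda,E)$, and
$p$ is large. Let $Q=[-1,1]^p$, and fix $b<1$ with $E\subset[-b,b]$.

\subsection{Volumes of cube sections}

We use two standard facts. For $m\geq n$, the singular values of an $n\times m$
standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt m$ with probability at
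least $1-2e^{-t^2/2}$ \cite[Theorem II.13]{DS01}. By Kashin's theorem
\cite{Kas77,Sza78}, if $n/p\to\delta<1$, then w.h.p.\ all vectors in a uniformly
random $n$-dimensional subspace of $\R^p$ satisfy
$\|\x\|_1\geq c(\delta)\sqrt p\,\|\x\|$.

It follows that there are $c_0,C_0,\beta>0$, depending only on $\delta$, such
that the following event $\cE$ holds w.h.p.:
\begin{gather*}
c_0\leq s_{\min}(\X)\leq\|\X\|_\op\leq C_0,\qquad\rank(\X)=n\geq\beta p,\\
\X Q\supset\{\z:\|\z\|\leq c_0\sqrt p\},\qquad\max_j\ell_j\leq1-\beta.
\end{gather*}
The inclusion holds because $\X Q$ has support function $\|\X^\top\z\|_1$. For
the last bound, the Sherman--Morrison formula gives $\ell_j=a_j/(1+a_j)$ with
$a_j=\x_j^\top(\X_{-j}\X_{-j}^\top)^{-1}\x_j$, and the singular value bounds
hold simultaneously for all the submatrices $\X_{-j}$.

Let $Q_\rho=\{\x:\dist(\x,Q)\leq\rho\sqrt p\}$ and
\[
f_\rho(\z)=\det(\X\X^\top)^{-1/2}\vol_{p-n}\{\x\in Q_\rho:\X\x=\z\},\qquad f=f_0.
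\]
Thus $f_\rho$ is the density of the image under $\X$ of Lebesgue measure on
$Q_\rho$.

\begin{lemma}\label{lem:sections}
On $\cE$, every $\z$ within distance 2 of $\X(bQ)$ satisfies:
\begin{enumerate}
\item[(a)] $e^{-Cp}\leq f(\z)\leq e^{Cp}$.
\item[(b)] There is $\ba\in\R^n$ with $\|\ba\|\leq C\sqrt p$ and
$f(\z')\leq f(\z)e^{\ba^\top(\z'-\z)}$ for all $\z'\in\R^n$.
\item[(c)] $f_\rho(\z)\leq e^{C\rho^{1/3}p}f(\z)$ for all $\rho\in(0,1/8]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $f$ is even and log-concave, so it is maximal at 0. We have
$f(0)\leq c_0^{-n}e^{\pi p}$ by \eqref{eq:ball}. Also $f(0)\geq e^{-Cp}$,
because $f$ has integral $2^p$ and is supported in a ball of radius
$C_0\sqrt p$. Let $b'=(1+b)/2$. If $\z'=\X\bth$ with $\bth\in b'Q$, then the
section at $\z'$ contains $\bth+(1-b')(Q\cap\ker\X)$, so
$f(\z')\geq(1-b')^pf(0)$. On $\cE$, the set $\X(b'Q)$ contains the ball of
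radius $c\sqrt p$ about $\z$. This proves (a). It also shows that the concave
function $\log f$ varies by at most $Cp$ on this ball. Its supergradient $\ba$
at $\z$ therefore has norm at most $C\sqrt p$, which is (b).

For (c), let $t=\rho^{1/3}$ and $\bze\sim\cN(0,t^4\Id_p)$. Any $\x\in Q_\rho$ is
the sum of a point of $Q$ and a vector $\bv$ with $\|\bv\|\leq t^3\sqrt p$. By
the symmetry of $Q$ and Chebyshev's inequality,
\[
\Prob[\x-\bze\in(1+t)Q]\geq\Prob[\bze\in\bv+tQ]\geq e^{-\|\bv\|^2/2t^4}\Prob[\bze\in tQ]
\geq e^{-t^2p/2}(1-t^2)^p.
\]
Integrating over $\{\x:\X\x=\z\}$ gives
\[
f_\rho(\z)\leq e^{Ct^2p}(1+t)^{p-n}\,\E f\Big(\frac{\z-\X\bze}{1+t}\Big).
\]
By (b), the expectation is at most
$f(\z)\exp(t\|\ba\|\|\z\|+t^4\|\X^\top\ba\|^2/2)\leq e^{Ctp}f(\z)$.
\end{proof}

\subsection{A dithered lattice}

Let $k=\lfloor wp\rfloor$, let $\cB\subset\R^n$ be the centered ball of radius
$\sigma\sqrt n$, and define
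\[
\Gamma(s)=(24\sigma)^ks^{p-k}\Big/\binom pk.
\]
Let $q$ be a common denominator of the endpoints of $E$. For each fixed integer
$i$, choose
\[
s_i=(1+o(1))\,e^{iw/2}\sigma^{(n-k)/(p-k)}\qquad\text{with }1/s_i\in q\Z.
\]
Then $s_i=p^{-\gamma+o(1)}$, where $\gamma=(\delta-w)/(1-w)\in(0,1)$. In
particular $s_i\to0$ and $\sigma/s_i\to0$. Also $\Gamma(s_0)=\sigma^ne^{O(p)}$,
and the ratios $\Gamma(s_{i+1})/\Gamma(s_i)$ lie in $[e^{k/4},e^k]$. Since
$\|\sigma\bxi\|\leq1$ w.h.p., Lemma \ref{lem:sections}(a) gives
$f(\y)\vol(\cB)=\sigma^ne^{O(p)}$. Hence there is a constant $i_0$ such that,
w.h.p., some $s\in\{s_i:|i|\leq i_0\}$ satisfies
\begin{equation}\label{eq:tuned}
e^k\,\Gamma(s)\leq f(\y)\vol(\cB)\leq e^{2k}\,\Gamma(s).
\end{equation}
We fix one of these finitely many deterministic values $s$. Each statement below
that holds w.h.p.\ then holds for all of them at once.

Write $\bth^*=\bth^0+\bu$ with $\bth^0\in(s\Z)^p$ and $\bu\in[0,s)^p$. The
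endpoints of $E$ lie in $s\Z$, so $\bth^0\in bQ$, and $\bu$ is uniform and
independent of $(\X,\bth^0,\bxi)$. Set
\[
\y^0=\X\bth^0+\sigma\bxi,\qquad V=\{\x\in Q:\X\x\in\y^0+\cB\}.
\]
The set $V$ does not depend on $\bu$. On $\cE$, all points of $\y^0+\cB$ are
within distance $Cs\sqrt p$ of $\y$. So Lemma \ref{lem:sections} gives, w.h.p.,
\begin{equation}\label{eq:volV}
\vol(V)=\int_{\y^0+\cB}f=e^{o(p)}f(\y)\vol(\cB)\geq e^{-Cp}\sigma^n.
\end{equation}

For $S\subset\{1,\ldots,p\}$, let $\nu_S$ be the product of Lebesgue measure in
the coordinates of $S$ and the lattice measure $s\sum_{m\in\Z}\delta_{ms}$ in
the others. Define
\[
T(\bu)=\binom pk^{-1}\sum_{|S|=k}\nu_S(V+\bu).
\]
If $T(\bu)>0$, then $V+\bu$ contains a point with at most $k$ coordinates
outside $s\Z$. We claim that
\begin{equation}\label{eq:moments}
\E_{\bu}T=\vol(V),\qquad\E_{\bu}T^2=\int\Psi\,\dd\nu,
\end{equation}
where $\Psi(\bD)=\vol(V\cap(V+\bD))$ and
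$\nu=\binom pk^{-2}\sum_{|S|=|S'|=k}\nu_{S\cup S'}$. Both identities are checked
one coordinate at a time. A uniform shift of the lattice measure averages to
Lebesgue measure. For two points sharing the same shift, the first point again
has Lebesgue measure. Independently of it, their difference has the lattice
measure if both points are lattice points, and Lebesgue measure otherwise.

\subsection{Close pairs}

\begin{lemma}\label{lem:close}
For a sufficiently small constant $r>0$, w.h.p.
\[
\int_{\|\bD\|<r\sqrt p}\Psi\,\dd\nu\leq e^{o(p)}\,\Gamma(s)\vol(V)+\vol(V)^2.
\]
\end{lemma}
\begin{proof}
The set $\cB\cap(\cB+\X\bD)$ lies in a ball of squared radius
$(n\sigma^2-\|\X\bD\|^2/4)_+$. By Lemma \ref{lem:sections}(b) and
$\sigma\leq\Lambda/p$, the function $f$ varies by at most a constant factor on
$\y^0+\cB$. Hence, w.h.p.,
\[
\Psi(\bD)\leq C\vol(V)\,e^{-\|\X\bD\|^2/8\sigma^2}\qquad\text{for all }\bD.
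\]
We will show that
\begin{equation}\label{eq:Jbound}
\int_{\|\bD\|<r\sqrt p}\E_{\X}\,e^{-\|\X\bD\|^2/8\sigma^2}\,\dd\nu
\leq e^{o(p)}\,\Gamma(s)+27^pr^{p-n}\sigma^{n-1}.
\end{equation}
The lemma then follows from Markov's inequality and \eqref{eq:volV}.

The expectation in \eqref{eq:Jbound} equals $\E\,e^{-\|\bD\|^2/2\tau^2}$, where
$\tau=2\sigma\sqrt{n/\chi_n^2}$. The formula for negative moments of
$\chi_n^2$ and Stirling's bound give
$\E\,\tau^{n-1}\leq(2\sigma)^{n-1}e^{n/2}$. So $\E\,\tau^j\leq(4\sigma)^j$ for
all $0\leq j\leq n-1$, and this range includes $j=2k$. Put
$I(\tau)=\int e^{-\|\bD\|^2/2\tau^2}\dd\nu$. In this integral, a Lebesgue
coordinate contributes at most $3\tau$ and a lattice coordinate at most
$s+3\tau$.

\emph{The case $\tau>s$.} On the domain of integration, replacing $\tau$ by
$\tau\wedge r$ loses a factor of at most $e^{p/2}$. Also
$I(\tau\wedge r)\leq4^p(\tau\wedge r)^p\leq4^pr^{p-n}\tau^{n-1}$. Taking
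expectations gives the second term of \eqref{eq:Jbound}.

\emph{The case $\tau\leq s$.} Summing over $j=|S'\setminus S|$ and using
$\binom kj\leq2^k$,
\[
I(\tau)\leq\binom pk^{-1}\sum_j\binom kj\binom{p-k}j(3\tau)^{k+j}s^{p-k-j}e^{3p\tau/s}
\leq\binom pk^{-1}(6\tau)^ks^{p-k}e^{6p\tau/s}.
\]
Splitting at $\tau=\sqrt{\sigma s}$ and using $\sigma/s\to0$,
\[
\E\big[\tau^ke^{6p\tau/s}\mathbf1\{\tau\leq s\}\big]
\leq e^{6p\sqrt{\sigma/s}}(4\sigma)^k+e^{6p}(4\sigma)^{2k}(\sigma s)^{-k/2}
\leq e^{o(p)}(4\sigma)^k.
\]
This gives the first term of \eqref{eq:Jbound}.
\end{proof}

\subsection{Distant pairs}

For distant pairs, a small change of $\bD$ can be absorbed into a small change
of $\X$. This allows us to replace $\nu$ by Lebesgue measure without computing
any volume.

\begin{lemma}\label{lem:distant}
For any constant $r>0$, w.h.p.\
$\int_{\|\bD\|\geq r\sqrt p}\Psi\,\dd\nu\leq e^{C(s/r)^{1/3}p}\vol(V)^2$.
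\end{lemma}
\begin{proof}
Condition on $(\bth^0,\bxi)$, and let $\kappa=s/r$. Define
\[
V_\rho(\X)=\{\bv\in Q_\rho-\bth^0:\X\bv\in\sigma\bxi+\cB\},\qquad
D_\rho(\X)=\vol V_\rho(\X),
\]
and $\Psi_\rho(\X,\bD)=\vol(V_\rho(\X)\cap(V_\rho(\X)+\bD))$. Then
$V_0(\X)=V-\bth^0$, $\Psi_0=\Psi$, and
$\int\Psi_\rho(\X,\bD)\,\dd\bD=D_\rho(\X)^2$.

Partition $\R^p$ into half-open cubes of side $s$ with corners in $(s\Z)^p$. Fix
$\bD$ with $\|\bD\|\geq r\sqrt p$, and fix $\bD'$ in the same cube. Set
\[
\bA=\Id+(\bD'-\bD)\bD^\top/\|\bD\|^2,\qquad\X'=\X\bA^{-1}.
\]
Then $\bA\bD=\bD'$, $\|\bA-\Id\|_\op\leq\kappa$, and $|\det\bA-1|\leq\kappa$.
Vectors in $Q_\rho-\bth^0$ have norm at most $(2+\rho)\sqrt p$. So for small
$\kappa$,
\[
\bA V_0(\X)\subset V_{2\kappa}(\X'),\qquad\bA^{-1}V_{2\kappa}(\X')\subset V_{5\kappa}(\X).
\]
With the convention $0/0=0$, these inclusions imply
\begin{equation}\label{eq:ratio}
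\frac{\Psi_0(\X,\bD)}{D_{5\kappa}(\X)^2}\leq8\,\frac{\Psi_{2\kappa}(\X',\bD')}{D_{2\kappa}(\X')^2}.
\end{equation}

On $\cE$, the matrix $\X'-\X$ has rank at most one and norm at most $C\kappa$,
so $|\|\X'\|_{\mathrm F}^2-\|\X\|_{\mathrm F}^2|\leq C\kappa$. The density of
$\X$ is proportional to $\exp(-n\|\X\|_{\mathrm F}^2/2)$, and the substitution
$\X=\X'\bA$ has Jacobian $(\det\bA)^n$. Therefore
$\E[\mathbf1_\cE\,\phi(\X')]\leq e^{C\kappa p}\,\E\,\phi(\X)$ for every
measurable $\phi\geq0$. We apply this to \eqref{eq:ratio}, average over $\bD'$
in the cube of $\bD$, and integrate over $\bD$ against $\nu$. Each cube has
$\nu$-measure equal to its volume, so
\[
\E\bigg[\frac{\mathbf1_\cE}{D_{5\kappa}(\X)^2}\int_{\|\bD\|\geq r\sqrt p}\Psi\,\dd\nu\bigg]
\leq8e^{C\kappa p}\,\E\int\frac{\Psi_{2\kappa}(\X,\bD')}{D_{2\kappa}(\X)^2}\,\dd\bD'\leq8e^{C\kappa p}.
\]
Since $\kappa p\to\infty$, Markov's inequality bounds the integral in the lemma
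by $e^{C\kappa p}D_{5\kappa}(\X)^2$ w.h.p., for a larger $C$. Finally, Lemma
\ref{lem:sections}(c) gives
$D_{5\kappa}(\X)=\int_{\y^0+\cB}f_{5\kappa}\leq e^{C\kappa^{1/3}p}\vol(V)$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Proposition \ref{prop:overfit}]
Condition on values of $(\X,\bth^0,\bxi)$ for which the bounds of Lemmas
\ref{lem:close} and \ref{lem:distant} hold and $\vol(V)\geq e^{k/2}\Gamma(s)$. By
\eqref{eq:moments} and Cauchy--Schwarz, the set $\cA=\{\bu:T(\bu)>0\}$ has
probability at least $e^{-Cs^{1/3}p}$. For any product measure on $p$
coordinates, the Hamming distance $d_H$ satisfies
$\Prob[d_H(\bu,\cA)\geq t]\leq e^{-t^2/p}/\Prob[\cA]$
\cite[Proposition 2.1.1]{Tal95}. Take $t=\lceil p/\log^2p\rceil$. Since
$s=p^{-\gamma+o(1)}$, w.h.p.\ $\bu$ differs from some $\bu'\in\cA$ in at most
$t$ coordinates. Choose $\x\in V$ such that $\x+\bu'$ has at most $k$
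coordinates outside $s\Z$, and let $\bth=\x+\bu$. Then
\begin{equation}\label{eq:solution}
\bth\in[-1,1+s)^p,\qquad\|\y-\X\bth\|\leq\sigma\sqrt n,\qquad
\theta_j\in s\Z\text{ outside a set $S$ of size }k+t.
\end{equation}
By \eqref{eq:volV}, condition \eqref{eq:tuned} implies
$\vol(V)\geq e^{k/2}\Gamma(s)$. Thus w.h.p.\ there is a value of $s$ for which
\eqref{eq:tuned} holds and a vector satisfying \eqref{eq:solution} exists.

Consider the prior
\[
g=(1-w)\Unif(s\Z\cap[-1,1])+\frac w{k+t}\sum_{j\in S}\delta_{\theta_j}\in\cP(2).
\]
Using $t\log p=o(p)$ and $(1-w)^{1-w}\geq e^{-w}$,
\[
g^{\otimes p}(\{\bth\})\geq\Big(\frac{(1-w)s}{2+s}\Big)^{p-k}\Big(\frac w{k+t}\Big)^{k+t}
\geq e^{-k-o(p)}\,2^{-p}s^{p-k}p^{-k}.
\]
On $\cB$, the $\cN(0,\sigma^2\Id)$ density is at least
$(2\pi e\sigma^2)^{-n/2}=e^{-o(p)}/\vol(\cB)$. By \eqref{eq:tuned} and
$\binom pk\geq w^{-k}$, we have $s^{p-k}\geq(24e^2w\sigma)^{-k}f(\y)\vol(\cB)$.
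Combining these three bounds,
\[
P_g(\y)\geq e^{-o(p)}(24e^3wp\sigma)^{-k}\,2^{-p}f(\y)\geq e^{k-o(p)}\,2^{-p}f(\y).
\]
On the other hand, $P_U$ is the convolution of $2^{-p}f$ with
$\cN(0,\sigma^2\Id)$. So Lemma \ref{lem:sections}(b) gives
$P_U(\y)\leq e^{C\sigma^2p}\,2^{-p}f(\y)$, and the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
If $p\sigma\to\infty$, apply Theorem \ref{thm:consistency} conditionally on
$\X$. For the breakdown claim, let $\beta,c_0,C_0$ be as in $\cE$,
$\lambda_0=e^{-13/\beta}$, and $w$ be as in Proposition \ref{prop:overfit}. Take
$(g_*,c)$ from Lemma \ref{lem:local} with $\eps=w/4$ and
$\lambda=\lambda_0c_0/C_0$. Along the indices where $\sigma\leq\lambda_0c_0/p$,
the proof of Theorem \ref{thm:general} applies to this $g_*$ on $\cE$. Along
the remaining indices, $\sigma\geq\lambda\|\X\|_\op/p$ on $\cE$. There Lemma
\ref{lem:local} and Proposition \ref{prop:overfit} give, w.h.p.,
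\[
\max_{g:\,W_1(g,g_*)\leq c}P_g(\y)\leq e^{wp/4}P_U(\y)\leq e^{-wp/4}P_{\hg}(\y).
\]
Finally, if $p\sigma\not\to\infty$, then $\sigma\leq\Lambda/p$ along a
subsequence for some $\Lambda$. The NPMLE is then not consistent at the
corresponding $g_*$.
\end{proof}

\section{Analysis below the threshold}\label{app:atoms}

We now prove Theorem \ref{thm:atoms}. Given $\sigma_0\in[\sigma,1]$, divide
$[-2,2]$ into $N=\lceil4/\sigma_0\rceil$ equal cells, whose length lies in
$[\sigma_0/2,\sigma_0]$. Let $\cG$ be the set of midpoints, and let $[\bth]$ and
$[g]$ denote roundings to $\cG$. For $\cA\subset\cG^p$, let $Z(g;\cA)$ be the
contribution to $Z(g)$ from $\{\bth:[\bth]\in\cA\}$. The posterior probability
of this event under $g$ is $Z(g;\cA)/Z(g)$.

Apply $\|\ba+\bv\|^2\geq\|\ba\|^2/2-\|\bv\|^2$ twice, first to remove the noise
and then to round $\bth$. On $\cE\cap\{\|\bxi\|^2\leq2n\}$ this gives, for all
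$g$ and $\cA$,
\begin{equation}\label{eq:discretize}
Z(g;\cA)\leq e^{Cp}\sum_{\x\in\cA}[g]^{\otimes p}(\x)\,\psi(\x),\qquad
\psi(\x)=e^{-\|\X(\x-\bth^*)\|^2/8\sigma_0^2}.
\end{equation}
For fixed $\x$ and $\bth^*$,
\begin{equation}\label{eq:Epsi}
\E_{\X}\psi(\x)=\Big(1+\frac{\|\x-\bth^*\|^2}{4n\sigma_0^2}\Big)^{-n/2}
\leq\Big(\frac{2\sigma_0\sqrt p}{\|\x-\bth^*\|}\Big)^n.
\end{equation}
Let $\omega(\x)=\max_g[g]^{\otimes p}(\x)$. The maximum is attained by the
empirical distribution of $\x$. So $\omega$ sums to at most 1 over the vectors
with any given empirical distribution.

\subsection{Priors with enough atoms}

\begin{proof}[Proof of Theorem \ref{thm:atoms}(a)]
By Theorem \ref{thm:consistency} and a subsequence argument, we may assume that
$\sigma\leq\sigma_0:=\Lambda/p$. Choose $\rho<\delta$ and a finite set $F$ with
$g_*(F)>1-\rho$. W.h.p.\ at most $\rho p$ coordinates of $\bth^*$ lie outside
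$F$. The equal mixture of $\Unif(F)$ and the empirical distribution of $\bth^*$
then shows that $Z(\hg)\geq e^{-Cp}p^{-\rho p}$.

Fix $c>0$ with $(1-c)\delta>\rho$, and let
$\cA=\{\x\in\cG^p:\|\x-\bth^*\|\geq p^{-c}\sqrt p\}$. There are at most
$2^{N+p}\leq e^{Cp}$ empirical distributions. By \eqref{eq:discretize},
\eqref{eq:Epsi}, and Markov's inequality for $\sum_{\x\in\cA}\omega(\x)\psi(\x)$,
w.h.p.\ $Z(g;\cA)\leq e^{Cp}p^{-(1-c)n}$ for all $g$. So the posterior under
$\hg$ concentrates on $\|\bth-\bth^*\|=o(\sqrt p)$, which proves the claim about
the posterior mean. By \eqref{eq:selfconsistent}, $\hg$ is within $W_1$ distance
$o(1)$ of the empirical distribution of $\bth^*$, and this converges to $g_*$.
\end{proof}

\subsection{Solutions with few distinct values}

We turn to part (b). Decreasing $a$ if necessary, assume $1<a<3/2$, and take
$\sigma_0=p^{-a}$. By truncating the density of the absolutely continuous part,
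write $g_*=\rho g_c+(1-\rho)g'$, where $\rho>\delta$ and $g_c$ has density
bounded by some $D$. For a constant $B$ to be chosen, let
\[
K=n-\lceil Bp/\log p\rceil.
\]
Let $\cA_0$ be the set of $\x\in\cG^p$ with at most $K$ distinct coordinate
values. Constants $C$ below do not depend on $B$, or on the parameters
$\eps,\eta$ introduced later.

\begin{lemma}\label{lem:few}
W.h.p.\ $Z(g;\cA_0)\leq e^{(C-(a-1)B)p}p^{-n}$ for all $g\in\cP(2)$.
\end{lemma}
\begin{proof}
Condition on the mixture labels of $\bth^*$. W.h.p.\ at least $n+1$ coordinates
are drawn from $g_c$. Using only $n+1$ of these coordinates in \eqref{eq:Epsi},
and integrating in polar coordinates,
\[
\E\,\psi(\x)\leq(2\sigma_0\sqrt p)^nD^{n+1}\int_{\bv\in\R^{n+1},\,\|\bv\|\leq4\sqrt p}\|\bv\|^{-n}\,\dd\bv
\leq e^{Cp}p^{-an}.
\]
The vectors in $\cA_0$ have at most $\binom NK4^p\leq e^{Cp}p^{(a-1)K}$
empirical distributions. Hence
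$\E\sum_{\x\in\cA_0}\omega(\x)\psi(\x)\leq e^{Cp}p^{-n}p^{-(a-1)(n-K)}$. Apply
Markov's inequality and \eqref{eq:discretize}.
\end{proof}

\subsection{Solutions with many distinct values}

For the remaining vectors there are too many empirical distributions for a first
moment bound, and we use a moment of order $\sqrt p$.

Let $r_1=p^{-(a-1)/2}$, and group consecutive cells into \emph{blocks} with
lengths in $[r_1,3r_1]$. Fix $\eps>0$ and $\eta\in(0,1/4)$. A block is
\emph{light} for $g$ if its $g$-mass is at most $\eta$. Let $\cL_g\subset\cG$ be
the set of midpoints in light blocks. For $\cL\subset\cG$, define
\[
\cA(\cL)=\big\{\x\in\cG^p\setminus\cA_0:\ x_j\in\cL\text{ for at least }n+\eps p\text{ indices }j\big\}.
\]

\begin{lemma}\label{lem:many}
W.h.p.\ $Z(g;\cA(\cL_g))\leq e^{(C+B)p}(4\eta)^{\eps p}p^{-n}$ for all
$g\in\cP(2)$.
\end{lemma}
\begin{proof}
Write $\Xi=e^{Bp}(4\eta)^{\eps p}p^{-n}$. The measure
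$\mu(x)=(\lfloor N[g](x)\rfloor+1)/N$ on $\cG$ dominates $[g]$ and has mass at
most 2. For large $p$, every interval $I$ of length at most $r_1$ satisfies
$\mu(I\cap\cL_g)\leq3\eta+r_1\leq4\eta$. As $g$ varies, the pair $(\mu,\cL_g)$
takes at most $\binom{2N}N2^N\leq8^N$ values. Fix one such pair $(\mu,\cL)$, and
write $\cA=\cA(\cL)$.

\emph{Step 1: mass of balls.} We claim that, for all $\z\in\R^p$ and
$r\geq\sigma_0$,
\begin{equation}\label{eq:smallball}
(\sigma_0/r)^n\,\mu^{\otimes p}\{\x\in\cA:\|\x-\z\|\leq r\sqrt p\}\leq e^{Cp}\,\Xi.
\end{equation}
If $r>r_1$, the left side is at most $2^pp^{-n-(a-1)n/2}$, which is less than
$\Xi$ for large $p$. Let $r\leq r_1$. By \eqref{eq:ball}, the ball is covered by
$e^{Cp}$ cubes of side $r$. Each $\x\in\cA$ has a set $S$ of $K$ coordinates
with distinct values, and a disjoint set $S'$ of at least $\eps p$ coordinates
with values in $\cL$. Fix a cube and one of the at most $3^p$ pairs $(S,S')$.
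There are at most $(3r/\sigma_0)^K$ choices of $(x_j)_{j\in S}$. Because these
values are distinct, each choice has mass at most $(2/K)^K$ by the AM--GM
inequality. The coordinates in $S'$ contribute at most $(4\eta)^{\eps p}$, and
the rest at most $2^p$. Since $\delta p/2\leq K\leq n$, the left side of
\eqref{eq:smallball} is at most
\[
e^{Cp}(\sigma_0/r)^{n-K}p^{-K}(4\eta)^{\eps p}\leq e^{Cp}\,\Xi.
\]

\emph{Step 2: mass near subspaces.} Condition on $\bth^*$, and let
$m=\lceil\sqrt p\rceil$. We claim that every linear subspace $H\subset\R^p$ of
dimension less than $m$ satisfies
\begin{equation}\label{eq:subspace}
\sum_{\x\in\cA}\mu^{\otimes p}(\x)\Big(1+\frac{\dist(\x-\bth^*,H)^2}{4n\sigma_0^2}\Big)^{-n/2}\leq e^{Cp}\,\Xi.
\end{equation}
The ball of radius $4\sqrt p$ in $H$ has a $\sigma_0\sqrt p$-net of size at most
$(C/\sigma_0)^m=e^{o(p)}$. Given $\x$, let $r$ be the least of
$2\sigma_0,4\sigma_0,8\sigma_0,\ldots$ with $\dist(\x-\bth^*,H)\leq r\sqrt p/2$.
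Then $\x-\bth^*$ is within $r\sqrt p$ of a net point, and the factor multiplying
$\mu^{\otimes p}(\x)$ is at most $(8\sigma_0/r)^n$. Summing
\eqref{eq:smallball} over the net and over the $O(\log p)$ values of $r$ proves
\eqref{eq:subspace}.

\emph{Step 3: the moment bound.} Let
$Y=\sum_{\x\in\cA}\mu^{\otimes p}(\x)\psi(\x)$. For $\x^1,\ldots,\x^m\in\cA$,
let $\mathbf G$ be the Gram matrix of the vectors $\x^i-\bth^*$, and let $d_i$
be the distance of the $i$-th vector from the span of the preceding ones.
Gaussian integration and successive Schur complements give
\[
\E_{\X}\prod_{i=1}^m\psi(\x^i)=\det\Big(\Id+\frac{\mathbf G}{4n\sigma_0^2}\Big)^{-n/2}
\leq\prod_{i=1}^m\Big(1+\frac{d_i^2}{4n\sigma_0^2}\Big)^{-n/2}.
\]
Summing over $\x^m,\x^{m-1},\ldots,\x^1$ in turn and using \eqref{eq:subspace},
we get $\E_{\X}Y^m\leq(e^{Cp}\Xi)^m$. Thus $Y\leq e^{(C+1)p}\Xi$ except with
probability $e^{-pm}$. Since $a<3/2$, we have $8^Ne^{-pm}\to0$. A union bound
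over $(\mu,\cL)$ and \eqref{eq:discretize} finish the proof.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{thm:atoms}(b)]
Fix $\eps>0$. Choose $B$ large and then $\eta$ small, so that the bounds of
Lemmas \ref{lem:few} and \ref{lem:many} are both at most $e^{-4p}p^{-n}$. By
Lemma \ref{lem:vertex}, w.h.p.\ the posterior under any NPMLE $\hg$ gives
probability at most $2e^{-p}$ to the event $[\bth]\in\cA_0\cup\cA(\cL_{\hg})$.
Outside this event, fewer than $n+\eps p$ coordinates of $\bth$ lie in blocks
that are light for $\hg$. By \eqref{eq:selfconsistent}, the light blocks have
total $\hg$-mass at most $\delta+\eps+o(1)$. So the union $F$ of the other
blocks satisfies $\hg(F)\geq1-\delta-2\eps$. It consists of at most $1/\eta$
intervals of length at most $3r_1=o(1)$. Since $\eps$ is arbitrary, this proves
the first claim.

For the second, take $\eps=(\rho-\delta)/4$. For a small constant $t>0$ and
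large $p$, the $t$-neighborhood $F'$ of $F$ satisfies
$g_*(F')\leq1-\rho+D(3r_1+2t)/\eta\leq1-\rho+\eps$. Hence
$W_1(\hg,g_*)\geq t\,(\hg(F)-g_*(F'))\geq t\eps$.
\end{proof}

\end{document}
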